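\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Finding the spectral radius of a nonnegative tensor with bounded principal ratio via dimension-free sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard methods for the spectral radius of a nonnegative tensor read all of its nonzero entries in every iteration. We show that the work can be made independent of the dimension if one can obtain the sum of any row and draw entries from that row in proportion to their size. Suppose that a tensor of order $m$ has a positive eigenvector $\bar x$ with principal ratio $\kappa=\max_{i,j}(\bar x_i/\bar x_j)^{m-1}$, and that a bound $K\ge\max\{m,\kappa/\eps\}$ is known. Then a nested Monte Carlo version of Newton's method finds the spectral radius to relative accuracy $\eps$ from $K^{O(\log K)}$ samples. No spectral gap is assumed. At fixed accuracy, the same bound holds for a ratio $\bar x_i/\bar x_j$, when $K$ also bounds a mixing time, and for one component of the solution of a normalized M-tensor equation, when $K$ bounds that solution. For third order tensors of unrestricted dimension, we prove that $K^{\Omega(\log K)}$ samples are necessary in each of the three problems, whereas $K^{O(1)}$ samples suffice for matrices. The lower bounds for the last two problems hold even for symmetric tensors.
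\end{abstract}

{\bf Keywords.} Nonnegative tensor, Spectral radius, M-tensor equation, Monte Carlo method, Sample complexity.

{\bf Mathematics Subject Classification (2020).} 15A18, 15A69, 65C05, 68Q17

\section{Introduction}

Let $m\ge2$, $[n]=\{1,\dots,n\}$, and let $\R^{[m,n]}$ be the space of real tensors $\A=(a_{i_1\dots i_m})$ of order $m$ and dimension $n$. We abbreviate a tuple $(i_2,\dots,i_m)$ by $\alpha$ and call $(a_{i\alpha})_\alpha$ the $i$-th \emph{row} of $\A$. For $x,v\in\R^n$ put
$$
(\A x^{m-1})_i=\sum_\alpha a_{i\alpha}x_{i_2}\cdots x_{i_m},\qquad
r_i=\sum_\alpha a_{i\alpha},\qquad
v_\alpha=\frac{v_{i_2}+\dots+v_{i_m}}{m-1}.
$$
Powers $x^{[k]}$, products $x\circ v$, inequalities and elementary functions of vectors are taken componentwise. The all-ones vector is $\one$, and $\osc(v)=\max_iv_i-\min_iv_i$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{definition}{\rm(\cite{Lim,Qi})}
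A number $\lambda$ and a vector $x\ne0$ form an eigenpair of $\A$ if $\A x^{m-1}=\lambda x^{[m-1]}$. The largest modulus of an eigenvalue is the spectral radius $\rho=\rho(\A)$.
\end{definition}

\begin{theorem}{\rm(\cite{CPZ})}\label{PF}
An irreducible nonnegative tensor, and in particular a tensor with positive entries, has a positive eigenvector $\bar x$ with eigenvalue $\rho$. This vector is unique up to scaling.
\end{theorem}

For the adjacency tensor of a hypergraph, $\bar x$ serves as a centrality score of the vertices \cite{Benson}. The pair $(\rho,\bar x)$ can be computed by the power method \cite{NQZ}, by Newton-type methods \cite{LGL} and by geometric programming \cite{FG2}. For symmetric tensors, Bai, Li, Wu and Xu \cite{BLWX} derived from a DC program in the variables $\log x$ the power-like method, which normalizes the map $x\mapsto(x\circ\A x^{m-1})^{[1/m]}$. They proved its $Q$-linear convergence. Related methods solve M-tensor equations \cite{DW,Han,LXG}. All of these methods evaluate $\A x^{m-1}$, which takes of the order of $n^m$ operations for a dense tensor.

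We ask whether the tensor has to be read at all. The access we allow is the usual one in Monte Carlo linear algebra. For a hypergraph it amounts to asking for the degree of a vertex and for a random edge through it.

\begin{definition}
A \emph{sample} of row $i$ of a nonnegative tensor consists of $r_i$ and, if $r_i>0$, a new random tuple $\alpha$ drawn with probability $a_{i\alpha}/r_i$. If the problem has a right-hand side $b$, the sample also contains $b_i$. An \emph{$\eps$-estimate} of $t>0$ is a random number $\hat t$ such that $|\log(\hat t/t)|\le\eps$ with probability at least $2/3$.
\end{definition}

\begin{definition}\label{def:kt}
Let $\bar x$ be a positive eigenvector of a nonnegative tensor $\A\ne0$. Its \emph{principal ratio} is $\kappa=\max_{i,j}(\bar x_i/\bar x_j)^{m-1}$. Define stochastic matrices $\bar P$ and $\bar W$ by
$$
(\bar Pv)_i=\sum_\alpha\frac{a_{i\alpha}\bar x_{i_2}\cdots\bar x_{i_m}}{(\A\bar x^{m-1})_i}\,v_\alpha,\qquad
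\bar W=\frac1mI+\frac{m-1}m\bar P .
$$
The \emph{mixing time} $\tau$ is the least integer $k\ge1$ such that $\osc(\bar W^kv)\le\frac12\osc(v)$ for all $v$, and is infinite if there is none.
\end{definition}

The matrix $\bar W$ is the Jacobian at $\bar x$ of the unnormalized power-like map in logarithmic variables. So $\tau$ is the number of iterations in which the linearization of the method of \cite{BLWX} halves the error. Given $0<\eps\le1/2$, $K\ge m$ and a nonnegative $\A\ne0$ in $\R^{[m,n]}$, we study three problems.
\begin{description}
\item[(P1)] $\A$ has a positive eigenvector with $\kappa/\eps\le K$. Find an $\eps$-estimate of $\rho$.
\item[(P2)] $\A$ has a positive eigenvector $\bar x$ with $\kappa\tau/\eps\le K$. Given $i$ and $j$, find an $\eps$-estimate of $\bar x_i/\bar x_j$.
\item[(P3)] The M-tensor equation $x^{[m-1]}-\A x^{m-1}=b$, where $b\ge\one$, has a positive solution with $x^{[m-1]}\le K\one$. Given $i$, find an $\eps$-estimate of $x_i$.
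\end{description}
In (P3), $K$ acts as a condition number. For a matrix $A$ and $b=\one$, it bounds $\|(I-A)^{-1}\|_\infty$.

For matrices, such questions go back to the method of Ulam and von Neumann \cite{FL}. Random walks and branching populations solve them at a cost polynomial in parameters of this kind; see \cite{AV,AKP,Bravyi} and Remark \ref{rem:matrix}. These methods rest on linearity. For tensors, the closest earlier work comes from stochastic control, since $\log\rho$ is the value of a Markov decision problem with an entropy reward \cite{FG1}. Kearns, Mansour and Ng \cite{KMN} removed the dependence on the number of states by nesting one level of sampling for each step of value iteration. The cost is exponential in the number of steps, which in our setting can be of order $K$. Grill et al.\ \cite{Grill} and Meunier, Reisinger and Zhang \cite{MRZ} obtained bounds polynomial in $1/\eps$ for entropy-regularized problems with a fixed discount factor. We know of no earlier bound for (P1)--(P3) with $m\ge3$ that is independent of $n$ and quasi-polynomial in $K$.

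We prove that $K^{O(\log K)}$ samples suffice for (P1) and (P2), and $K^{O(\log K)}\eps^{-O(1)}$ samples for (P3). We also prove that for $m=3$ and unrestricted $n$ each of the three problems needs $K^{\Omega(\log K)}$ samples. For (P2) and (P3), this holds for symmetric tensors and $\eps=1/10$. At fixed accuracy in (P3), the dimension-free complexity is therefore polynomial for matrices and $K^{\Theta(\log K)}$ for third order tensors.

The upper bound comes from a path of equations that Newton's method follows in $O(\log K)$ steps, each simulated by a random walk. Several ingredients have precedents. Continuation is used for M-matrices in \cite{AJSS} and for M-tensors in \cite{Han}. Newton's method for a control problem is policy iteration \cite{PB}, and recursively simulated strategies appear in \cite{BHT}. Our estimate of the Newton remainder is a discrete counterpart of the BMO estimates for quadratic backward stochastic differential equations \cite{Tev}. The lower bound composes a new hard instance with itself, by means of the simulation argument of \cite{GLSS}.

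Section \ref{sec:ref} introduces the path and proves the estimates for Newton's method. Section \ref{sec:method} turns them into a sampling method and solves (P3). Section \ref{sec:eig} treats (P1) and (P2). The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:conc} concludes.

\section{Reformulated problem and its properties}\label{sec:ref}

In this section, we embed the three problems in one family of equations. We then find a norm in which Newton's method for this family has a region of quadratic convergence of constant size.

In the variable $z=x^{[m-1]}$, the vector $\A x^{m-1}$ becomes
$$
\Phi(z)_i=\sum_\alpha a_{i\alpha}(z_{i_2}\cdots z_{i_m})^{1/(m-1)} .
$$
The map $\Phi$ is order preserving and homogeneous of degree one on $\R^n_+$. Suppose that $\Phi(\bar z)=\bar\lambda\bar z$ with $\bar z>0$. Looking at an index where $u_i/\bar z_i$ is largest or smallest gives the Collatz--Wielandt bounds
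\begin{equation}\label{CW}
0\ne u\ge0,\ \Phi(u)\ge\mu u\ \Longrightarrow\ \bar\lambda\ge\mu,\qquad
u>0,\ \Phi(u)\le\mu u\ \Longrightarrow\ \bar\lambda\le\mu .
\end{equation}
Taking $u=|x|^{[m-1]}$ for an arbitrary eigenvector $x$ shows that $\bar\lambda=\rho$.

For $b\ge\one$ and $\theta\ge0$, consider the \emph{saturated equation}
\begin{equation}\label{sat}
z+\theta z^{[2]}=\Phi(z)+b .
\end{equation}
It is the equation of (P3) when $\theta=0$, and it is almost decoupled when $\theta$ is large. A positive vector is a \emph{subsolution} if it satisfies (\ref{sat}) with ``$\le$'', and a \emph{supersolution} if it does so with ``$\ge$''.

\begin{proposition}\label{comp}
Every subsolution of (\ref{sat}) lies below every supersolution. If a supersolution exists, then (\ref{sat}) has exactly one positive solution $z(\theta)$.
\end{proposition}
\begin{proof}
Let $u$ be a subsolution and $v$ a supersolution. If $c=\max_ju_j/v_j>1$ is attained at $i$, then
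$$
c(v_i+\theta v_i^2)\le u_i+\theta u_i^2\le c\,\Phi(v)_i+b_i<c(\Phi(v)_i+b_i),
$$
a contradiction. This also gives uniqueness. The nonnegative sequence defined by $z^0=0$ and $z^{k+1}+\theta(z^{k+1})^{[2]}=\Phi(z^k)+b$ increases and stays below $v$. Its limit is a positive solution.
\end{proof}

As in \cite{BLWX}, we pass to logarithms. With $y=\log z$, equation (\ref{sat}) reads $F_\theta(y)=0$, where
$$
F_\theta(y)_i=\log S_i-y_i-\log(1+\theta e^{y_i}),\qquad S_i=b_i+\sum_\alpha a_{i\alpha}e^{y_\alpha}.
$$
Put
$$
\pi_{i\alpha}=\frac{a_{i\alpha}e^{y_\alpha}}{S_i},\qquad q_i=\frac{b_i}{S_i},\qquad
s_i=\frac{\theta e^{y_i}}{1+\theta e^{y_i}},\qquad (Pv)_i=\sum_\alpha\pi_{i\alpha}v_\alpha .
$$
Then
$$
J=J_\theta(y):=-F_\theta'(y)=I+\diag(s)-P,\qquad J\one=s+q>0 .
$$
Hence $J^{-1}$ is a nonnegative matrix, and $\|J^{-1}\|_\infty\le1/\min_iq_i$. We measure residuals by
$$
\|g\|_J=\big\|J^{-1}|g|\,\big\|_\infty,\qquad \delta_\theta(y)=\|F_\theta(y)\|_{J_\theta(y)} .
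$$
The first expression is a norm, and
\begin{equation}\label{basic}
\|h\|_\infty\le\|Jh\|_J,\qquad \|s+q\|_J=1,\qquad \tfrac13\|g\|_\infty\le\|g\|_J\le\frac{\|g\|_\infty}{\min_iq_i}.
\end{equation}

\begin{proposition}\label{stab}
Let $J=J_\theta(y)$.
\begin{description}
\item[(i)] If $\|v\|_\infty\le1$, then $\|(J_\theta(y+v)-J)h\|_J\le15\,\|Jv\|_J\,\|Jh\|_J$ for all $h$.
\item[(ii)] If $J'=J_{\theta'}(y')$ satisfies $\|(J'-J)h\|_J\le\frac12\|Jh\|_J$ for all $h$, then $\|g\|_{J'}\le2\|g\|_J$ for all $g$.
\end{description}
\end{proposition}
\begin{proof}
(i) Define
$$
\Gamma(v)_i=\sum_jP_{ij}(v_j-v_i)^2+(q_i+s_i)v_i^2 .
$$
Since $(Jv)_i=\sum_jP_{ij}(v_i-v_j)+(q_i+s_i)v_i$, we have $\Gamma(v)=2v\circ Jv-Jv^{[2]}$. Therefore $0\le J^{-1}\Gamma(v)\le2J^{-1}(v\circ Jv)$, and (\ref{basic}) gives, for every $v\in\R^n$,
\begin{equation}\label{energy}
\|\Gamma(v)\|_J\le2\|v\|_\infty\|Jv\|_J\le2\|Jv\|_J^2 .
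\end{equation}

Complete $(\pi_{i\alpha})_\alpha$ to a probability distribution $\pi_i$ by one more outcome $*$ of mass $q_i$, and set $v_*=h_*=0$. For $0\le t\le1$, a superscript $t$ refers to the point $y+tv$. The distribution $\pi^t_i$ is proportional to $\pi_{i\alpha}e^{tv_\alpha}$. Thus $\pi_i^t\le e^2\pi_i$ and $s_i^t\le es_i$, and
$$
\frac d{dt}(J^th)_i=s_i^t(1-s_i^t)v_ih_i-\operatorname{Cov}_{\pi_i^t}(v_\alpha,h_\alpha).
$$
By Jensen's inequality,
$$
\operatorname{Var}_{\pi^t_i}(v_\alpha)\le\E_{\pi^t_i}(v_\alpha-v_i)^2\le e^2\Big(\sum_jP_{ij}(v_j-v_i)^2+q_iv_i^2\Big),
$$
and the same holds for $h$. The Cauchy--Schwarz inequality yields
$$
|(J^1-J)h|\le e^2\big(\Gamma(v)\circ\Gamma(h)\big)^{[1/2]}.
$$
Apply $J^{-1}$, use the Cauchy--Schwarz inequality in each of its rows, and then use (\ref{energy}). The claim follows because $2e^2<15$.

(ii) Let $h=(J')^{-1}|g|$. Then $Jh=|g|-(J'-J)h$, so $\|Jh\|_J\le2\|g\|_J$. Finally, $\|g\|_{J'}=\|h\|_\infty\le\|Jh\|_J$.
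\end{proof}

The consequences are collected in the following theorem. None of its constants depends on $\A$, $b$, $m$ or $n$.

\begin{theorem}\label{newton}
Let $J=J_\theta(y)$ and $\delta_\theta(y)\le d\le0.01$.
\begin{description}
\item[(i)] If $\|Jv-F_\theta(y)\|_J\le d^2$, then $\delta_\theta(y+v)\le20d^2$.
\item[(ii)] The solution $z(\theta)$ exists, and $\|y-\log z(\theta)\|_\infty\le2d$.
\item[(iii)] Let $0\le\theta'\le\theta$. If $\theta'\ge0.999\,\theta$, or if $\theta e^{y}\le10^{-3}q$, then $\delta_{\theta'}(y)\le2d+0.004$.
\end{description}
\end{theorem}
\begin{proof}
(i) We have $\|v\|_\infty\le\|Jv\|_J\le1.01d$ and
$$
F_\theta(y+v)=F_\theta(y)-Jv-\int_0^1\big(J_\theta(y+tv)-J\big)v\,dt .
$$
By Proposition \ref{stab}(i), $\|F_\theta(y+v)\|_J\le d^2+7.5(1.01d)^2\le10d^2$. Since $15\cdot1.01d<1/2$, Proposition \ref{stab}(ii) applies to $J'=J_\theta(y+v)$ and gives the claim.

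(ii) Run the exact Newton method from $y$. By (i), the $k$-th iterate has $\delta_\theta\le5^{-k}d$. By (\ref{basic}), the step from it has length at most $5^{-k}d$ in the maximum norm, and the residuals tend to zero. So the iterates converge to a zero of $F_\theta$ within distance $2d$ of $y$.

(iii) Let $u_i=(\theta-\theta')e^{y_i}/(1+\theta e^{y_i})$. Either hypothesis gives $0\le u\le10^{-3}(s+q)$, and so $\|u\|_J\le10^{-3}$. Now
$$
0\le F_{\theta'}(y)-F_\theta(y)=-\log(\one-u)\le2u,
$$
whence $\|F_{\theta'}(y)\|_J\le d+0.002$. Moreover, $J-J_{\theta'}(y)$ is diagonal, with $i$-th entry in $[0,u_i]$. Hence $\|(J_{\theta'}(y)-J)h\|_J\le10^{-3}\|h\|_\infty\le10^{-3}\|Jh\|_J$, and Proposition \ref{stab}(ii) finishes the proof.
\end{proof}

\section{Sampled Newton method and its convergence}\label{sec:method}

In this section, we follow the path $z(\theta)$ without storing any vector of length $n$. We assume that $K\ge m$, $0\le\theta\le1$, and
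\begin{equation}\label{ass}
r_i\le K\ \text{ for all }i,\qquad \one\le b\le K\one,\qquad z(\theta)\text{ exists and }z(\theta)\le K\one .
\end{equation}
Put
$$
\theta_0=10^6K^3,\qquad \Lambda=3\theta_0,\qquad p=\frac1{2K\Lambda}.
$$
Let $\vartheta\in[\theta,\theta_0]$. Then $z(\theta)$ is a supersolution for the parameter $\vartheta$, and $(1+\theta_0)^{-1}\one$ is a subsolution. Proposition \ref{comp} and Theorem \ref{newton}(ii) show that
\begin{equation}\label{range}
\delta_\vartheta(y)\le0.01\quad\Longrightarrow\quad \|y\|_\infty\le\log\Lambda\ \text{ and }\ q_i\ge\frac1{1+K\Lambda}\ge p\ \text{ for all }i .
\end{equation}

An \emph{estimator} of $y\in\R^n$ with bound $B$ and cost $N$ is a randomized procedure that takes an index $i$, uses at most $N$ samples, and returns a number in $[-B,B]$ with expectation $y_i$. Different runs are independent.

Dividing the Newton equation $Jv=F_\vartheta(y)$ by $\one+s$ turns it into
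\begin{equation}\label{walk}
v=R+Uv,\qquad R_i=\frac{F_\vartheta(y)_i}{1+s_i},\qquad U_{ij}=\frac{P_{ij}}{1+s_i}.
\end{equation}
So $v_i$ is the expected total reward of a killed random walk started at $i$. Algorithm \ref{alg1} imitates this walk with the help of an estimator of $y$. The next iterate is \emph{defined} as the expectation of the output. In this way the errors of the imitation become a small residual in the Newton equation, and the precision required does not grow from one level of the recursion to the next.

\begin{algorithm}[!htbp]
\caption{(Sampled Newton step)}\label{alg1}
\begin{algorithmic}[1]
\STATE Given an estimator $Y$, a parameter $\vartheta$, integers $M,T$ and an index $i$. Let $j:=i$ and $V:=0$.
\FOR{at most $T$ rounds}
\STATE Draw $M$ samples $\alpha_1,\dots,\alpha_M$ of row $j$. (There are no tuples if $r_j=0$.)
\STATE For $k=j$ and for each index $k$ in these tuples, let $\hat y_k$ be the mean of $M$ new runs of $Y$ at $k$, clipped to $[-\log\Lambda,\log\Lambda]$.
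\STATE Let $w_l=r_je^{\hat y_{\alpha_l}}/M$, $\ \hat S=b_j+\sum_lw_l\ $ and $\ \hat s=\vartheta e^{\hat y_j}/(1+\vartheta e^{\hat y_j})$.
\STATE Let $\hat F$ be $\log\hat S-\hat y_j-\log(1+\vartheta e^{\hat y_j})$, clipped to $[-1,1]$. Add the reward $\hat F/(1+\hat s)$ to $V$.
\STATE Select $l$ with probability $w_l/((1+\hat s)\hat S)$, and replace $j$ by a uniformly chosen entry of $\alpha_l$. With the remaining probability, leave the loop.
\ENDFOR
\STATE Return $V$ plus the output of one run of $Y$ at $i$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{step}
Assume (\ref{ass}). Let $\vartheta\in[\theta,\theta_0]$ and $0<d\le0.01$. Let $Y$ be an estimator, with bound $B$ and cost $N\ge1$, of a vector $y$ with $\delta_\vartheta(y)\le d$. Set
\begin{equation}\label{par}
\eta=\frac{p^2d^2}6,\qquad M=\Big\lceil\Big(\frac{4K\Lambda(B+1)}\eta\Big)^2\Big\rceil,\qquad T=\Big\lceil\frac1p\log\frac1\eta\Big\rceil .
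\end{equation}
Then Algorithm \ref{alg1} is an estimator, with bound $B+T$ and cost $3mTM^2N$, of a vector $y^+$ with $\delta_\vartheta(y^+)\le20d^2$.
\end{proposition}
\begin{proof}
A round uses $M$ samples and at most $mM^2$ runs of $Y$, and its reward lies in $[-1,1]$. This gives the bound and the cost.

For a round that starts at $j$, let $\tilde R_j$ be the expected reward and $\tilde U_{jk}$ the probability of moving to $k$. Both are averages over all the randomness of the round. Since $b_j/\hat S\ge p$ always holds, $\|\tilde U\|_\infty\le1-p$. We claim that
\begin{equation}\label{close}
\|\tilde R-R\|_\infty\le\eta,\qquad\|\tilde U-U\|_\infty\le\eta .
\end{equation}
Fix $j$ and $h\in[-1,1]^n$, and put
$$
\hat X(h)=\sum_lw_lh_{\alpha_l},\qquad X(h)=\sum_\alpha a_{j\alpha}e^{y_\alpha}h_\alpha .
$$
By (\ref{range}), clipping does not increase $|\hat y_k-y_k|$. So, given the tuples, $\E|\hat y_k-y_k|\le B/\sqrt M$. Replacing $\hat y$ by $y$ therefore changes $\hat X(h)$ by at most $K\Lambda B/\sqrt M$ in mean absolute value. After this replacement, $\hat X(h)$ is an average of $M$ independent variables with expectation $X(h)$ and modulus at most $K\Lambda$. Hence
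$$
\E|\hat X(h)-X(h)|\le K\Lambda(B+1)/\sqrt M\le\eta/4 .
$$
The choice $h=\one$ gives $\E|\hat S-S_j|\le\eta/4$, and also $\E|\hat y_j-y_j|\le\eta/4$. Next, $\hat S,S_j\ge1$, $|X(h)|\le S_j$, $|\hat s-s_j|\le|\hat y_j-y_j|$, and $|F_\vartheta(y)_j|\le3d\le1$. It follows that
\begin{align*}
\Big|\frac{\hat F}{1+\hat s}-R_j\Big|&\le|\hat S-S_j|+3|\hat y_j-y_j|,\\
\Big|\frac{\hat X(h)}{(1+\hat s)\hat S}-(Uh)_j\Big|&\le|\hat X(h)-X(h)|+|\hat S-S_j|+|\hat y_j-y_j| .
\end{align*}
The two fractions have expectations $\tilde R_j$ and $(\tilde Uh)_j$. As $h$ was arbitrary, (\ref{close}) follows.

Every round uses new randomness. So the expected output is $y^+=y+v$, where $v=\sum_{k<T}\tilde U^k\tilde R$. We have $\|v\|_\infty\le1/p$ and
$$
(I-U)v-R=(\tilde U-U)v+(\tilde R-R)-(\tilde U)^T\tilde R,
$$
where $(\tilde U)^T$ is the $T$-th power. The right-hand side has maximum norm at most $\eta/p+\eta+e^{-pT}\le3\eta/p$. Multiplying by $\one+s$ and using (\ref{basic}), we get $\|Jv-F_\vartheta(y)\|_J\le6\eta/p^2=d^2$. Theorem \ref{newton}(i) completes the proof.
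\end{proof}

We write $\mathrm{Newton}(Y,\vartheta,d)$ for the estimator of Proposition \ref{step}. Algorithm \ref{alg2} stacks these estimators. Its two loops only define the recursion, and all samples are drawn in the last line.

\begin{algorithm}[!htbp]
\caption{(Sampled Newton method for one component of $z(\theta)$)}\label{alg2}
\begin{algorithmic}[1]
\STATE Given $K,\theta,\eps$ and $i$. Let $\vartheta:=\theta_0$, $d:=0.01$, and let $Y$ return $\frac12\log(b_j/\theta_0)$ at index $j$.
\WHILE{$\vartheta>\theta$}
\STATE If $\vartheta\le10^{-3}p/\Lambda$, let $\vartheta:=\theta$. Otherwise let $\vartheta:=\max\{\theta,0.999\,\vartheta\}$.
\STATE Let $Y:=\mathrm{Newton}(Y,\vartheta,0.01)$.
\ENDWHILE
\WHILE{$d>\eps/4$}
\STATE Let $Y:=\mathrm{Newton}(Y,\theta,d)$, and then $d:=20d^2$.
\ENDWHILE
\STATE With $B$ the bound of $Y$, return the exponential of the mean of $\lceil12B^2/\eps^2\rceil$ runs of $Y$ at $i$.
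\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $K\ge m$, $0\le\theta\le1$ and $0<\eps\le1/2$.
\begin{description}
\item[(i)] Under (\ref{ass}), Algorithm \ref{alg2} returns an $\eps$-estimate of $z(\theta)_i$ and uses $K^{O(\log K)}\eps^{-O(1)}$ samples.
\item[(ii)] Problem {\rm(P3)} can be solved with $K^{O(\log K)}\eps^{-O(1)}$ samples.
\end{description}
\end{theorem}
\begin{proof}
(i) Let $y$ denote the vector estimated by the current $Y$. Initially, $z=e^y$ satisfies $\theta_0z^{[2]}=b$ and $z\le10^{-3}K^{-1}\one$. Hence
$$
F_{\theta_0}(y)=\log(b+\Phi(z))-\log(b+z)
$$
has maximum norm at most $10^{-3}$, and $q\ge\frac12\one$. So $\delta_{\theta_0}(y)\le0.002$.

The first loop preserves $\delta_\vartheta(y)\le0.002$. Indeed, by (\ref{range}) and Theorem \ref{newton}(iii), the change of $\vartheta$ leaves $\delta_\vartheta(y)\le0.008$. Proposition \ref{step} then restores the bound $20(0.01)^2=0.002$. The second loop preserves $\delta_\theta(y)\le d$. At its end, $\|y-\log z(\theta)\|_\infty\le\eps/2$ by Theorem \ref{newton}(ii). By Chebyshev's inequality, the final mean is within $\eps/2$ of $y_i$ with probability at least $2/3$.

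The first loop has $O(\log K)$ passes. By (\ref{par}), the bound $B$ stays $K^{O(1)}$ there, and each pass multiplies the cost by $K^{O(1)}$. In pass $k=0,1,\dots$ of the second loop, $d=d_k=5^{-2^k}/20$, and the cost is multiplied by $(K/d_k)^{O(1)}$. The number $k_*$ of these passes satisfies $2^{k_*}=O(\log(1/\eps))$. Hence
$$
\prod_{k<k_*}d_k^{-1}=\eps^{-O(1)},\qquad K^{k_*}\le e^{\log^2K+k_*^2}\le K^{\log K}\eps^{-O(1)} .
$$
The last line of the algorithm contributes a further factor $(K/\eps)^{O(1)}$.

(ii) In (P3), the solution satisfies $\one\le b\le z(0)\le K\one$, and $r_i=\Phi(\one)_i\le\Phi(z(0))_i\le K$. So (\ref{ass}) holds with $\theta=0$, and $x_i=z(0)_i^{1/(m-1)}$.
\end{proof}

\begin{remark}
{\rm(i)} The same bounds hold for the running time if operations on reals and indices, exponentials, logarithms and random draws have unit cost. {\rm(ii)} The median of $O(\log(1/\gamma))$ independent estimates fails with probability at most $\gamma$. We use this below without further mention.
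\end{remark}

\section{Estimating the spectral radius and the eigenvector}\label{sec:eig}

In this section, we reduce (P1) and (P2) to the saturated equation for the tensors $\A/\lambda$. Write $\bar z=\bar x^{[m-1]}$. The first step is to recover $\bar z$ from an M-tensor equation that is close to singular.

\begin{proposition}\label{res}
There is an absolute constant $c_1>0$ with the following property. Let $\A\ne0$ be nonnegative and have a positive eigenvector with principal ratio $\kappa$ and mixing time $\tau<\infty$. Let $\rho=(1-\beta)\lambda$, where $0<\beta\le c_1\kappa^{-3}\tau^{-2}$. Then $z=\Phi(z)/\lambda+\one$ has a positive solution, and
$$
z\le(\kappa/\beta)\one,\qquad \osc(\log z-\log\bar z)=O(\beta\kappa^3\tau^2).
$$
\end{proposition}
\begin{proof}
The vector $\bar z/(\beta\min_j\bar z_j)$ is a supersolution. This gives existence and the first bound.

For every $g$, the vectors $\bar W^kg$ converge to a constant vector, and their distance from it is at most $2^{-\lfloor k/\tau\rfloor}\osc(g)$ in the maximum norm. Scale $\bar z$ so that this limit is $\one$ for $g=\bar z^{[-1]}$. Then the components of $g$ and $\bar z$ lie in $[1/\kappa,\kappa]$. The vector
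$$
h=\frac{m-1}m\sum_{k\ge0}(\bar W^kg-\one)
$$
satisfies $(I-\bar P)h=g-\one$ and $\|h\|_\infty\le2\kappa\tau$.

Put $u=\beta^{-1}\bar z\circ(\one+\beta h)$. The geometric mean of the numbers $1+\beta h_j$ over the entries $j$ of $\alpha$ is $1+\beta h_\alpha+O(\beta^2\kappa^2\tau^2)$. Hence
$$
\Phi(u)/\lambda=(1-\beta)\beta^{-1}\bar z\circ\big(\one+\beta\bar Ph+O(\beta^2\kappa^2\tau^2)\big),
$$
and
$$
u-\Phi(u)/\lambda=\bar z\circ\big(\one+h-\bar Ph+O(\beta\kappa^2\tau^2)\big)=\one+O(\beta\kappa^3\tau^2).
$$
By homogeneity, $(1-\omega)u$ is a subsolution and $(1+\omega)u$ is a supersolution for some $\omega=O(\beta\kappa^3\tau^2)$. Proposition \ref{comp} places $z$ between them.
\end{proof}

\begin{theorem}\label{eig}
Problems {\rm(P1)} and {\rm(P2)} can be solved with $K^{O(\log K)}$ samples.
\end{theorem}
\begin{proof}
For (P1), scale $\bar z$ so that $\one\le\bar z\le K\one$. From $\Phi(\bar z)=\rho\bar z$ we get $\rho/K\le r_i\le K\rho$ for all $i$. Let
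$$
\beta=\eps/4,\qquad \theta=\frac{\beta^2}{100K^4},\qquad \lambda_l=\frac{r_1}Ke^{l\beta}\quad\Big(0\le l\le\Big\lceil\frac{2\log K}\beta\Big\rceil\Big).
$$
For $\lambda=\lambda_l$, let $z$ solve $z+\theta z^{[2]}=\Phi(z)/\lambda+\one$. The row sums of $\A/\lambda$ are at most $K^3$, so $\theta^{-1}(K^3+1)\one$ is a supersolution. Since $\eps\ge1/K$, assumption (\ref{ass}) holds with $K$ replaced by $K^{O(1)}$. We have the following two implications.
\begin{itemize}
\item If $\rho\le(1-\beta)\lambda$, then $\bar z/\beta$ is a supersolution, and $z_1\le K/\beta$.
\item If $\rho\ge\lambda$, then $\bar z/(K\sqrt\theta)$ is a subsolution, and $z_1\ge10K/\beta$.
\end{itemize}
For each $l$, use Theorem \ref{main} to compute a $\frac12$-estimate of $z_1$, with total failure probability at most $1/3$. Return the largest $\lambda_l$ whose estimate exceeds $3K/\beta$. If no estimate fails, this number lies between $\rho e^{-\beta}$ and $\rho/(1-\beta)$, as required.

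For (P2), let $\beta_0=c\eps K^{-5}$ with a small absolute constant $c$. By the first part, applied with $K^{O(1)}$ in place of $K$, we can compute a $\beta_0$-estimate $\hat\rho$ of $\rho$. Put $\lambda=e^{2\beta_0}\hat\rho$. Unless this estimate fails, $\rho=(1-\beta)\lambda$ with $\beta_0/2\le\beta\le3\beta_0$. By Proposition \ref{res}, the solution of $z=\Phi(z)/\lambda+\one$ is bounded by $K^{O(1)}$, and $\osc(\log z-\log\bar z)\le\eps/2$. Now compute $\frac\eps4$-estimates of $z_i$ and $z_j$ by Theorem \ref{main}, and return the $(m-1)$-th root of their ratio.
\end{proof}

\begin{remark}\label{rem:matrix}
For a matrix $A$, the classical branching method gives polynomial bounds. Let a particle at $i$ score $b_i$ and have a Poisson number of children, with mean $r_i$, placed by sampling row $i$. In {\rm(P3)}, the total score of the family of a particle at $i$ has mean $z_i$, and the vector of variances is $(I-A)^{-1}Az^{[2]}\le K^3\one$. The expected size of a family is at most $K$. So $O(K^4\eps^{-2})$ samples suffice.

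For {\rm(P1)}, run this process for $A/\lambda$, with $\one\le\bar z\le K\one$ and $\beta=\eps/4$. If $\rho\le(1-\beta)\lambda$, the expected size of a family is at most $K/\beta$. If $\rho\ge(1+\beta)\lambda$, then $u=\beta\bar z/(2K)$ satisfies $u\le\one-e^{-Au/\lambda}$, so a family is infinite with probability at least $\beta/(2K)$. The frequency of families larger than $4K^2/\beta^2$ separates the two cases with $K^{O(1)}$ samples. Problem {\rm(P2)} follows as in Theorem \ref{eig}.
\end{remark}

\section{Optimality of the method}\label{sec:lower}

In this section, we show that the factor $\log K$ in the exponent cannot be removed when $m=3$. We allow the algorithm to \emph{read} a whole row in one step, which reveals at least as much as a sample.

We build tensors from acyclic directed graphs, called \emph{programs}. A program has an entry and an exit, every node lies on a path from the entry to the exit, and all such paths have the same length. Every node $i$ other than the exit has a weight $c_i$, which is $0$ unless stated otherwise, and two successors $j,k$, which may coincide. It is of one of two types:
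\begin{equation}\label{nodes}
\text{sum node: }\ \Phi(z)_i=e^{c_i}\,\frac{z_j+z_k}2,\qquad
\text{product node: }\ \Phi(z)_i=e^{c_i}\sqrt{z_jz_k}.
\end{equation}
In the variable $x$, these are the rows $e^{c_i}(x_j^2+x_k^2)/2$ and $e^{c_i}x_jx_k$ of a third order tensor. The \emph{values} $y_i=\log z_i$ are defined by $y_{\rm exit}=0$ and $z_i=\Phi(z)_i$ at all other nodes. The value of the program is that of its entry. By homogeneity, values add when programs are joined in series.

Fix $0<\Delta\le1$ and a power of two $Q\ge2$, and put $h=Q^3$ and $H=h^2$. We define a random program of level $k$ with a hidden bit $\sigma\in\{0,1\}$. Its value will always be $\sigma\Delta_k$, where $\Delta_k\in[\Delta,2\Delta]$ is not random. The idea is that fluctuations raise the value when they occur at sum nodes but not when they occur at product nodes, and that a few observations cannot tell the two cases apart.

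A program of level $0$ is one sum node of weight $\sigma\Delta$, both of whose successors are the exit. So $\Delta_0=\Delta$. Given the construction at level $k$, a \emph{block} with bit $\sigma$ is built as follows.
\begin{description}
\item[(a)] Take a complete binary tree of depth $2H$ with sum nodes at even depths and product nodes at odd depths. Its root has weight $-\Delta_k/2$. A leaf is described by signs $(\phi_1,\psi_1,\dots,\phi_H,\psi_H)$, where $\phi_t$ is the branch taken at the $t$-th sum node $w_t$ on its path, and $\psi_t$ is the branch taken at the following product node.
\item[(b)] Give each of these sum nodes $w$ an independent uniform sign $\xi_w$. To a leaf assign $Z=\sum_t\xi_{w_t}\phi_t$ if $\sigma=1$, and $Z=\sum_t\xi_{w_t}\psi_t$ if $\sigma=0$. Let $\bar Z$ be $Z$ clipped to $[-h,h]$.
\item[(c)] Replace each leaf by a complete binary tree of product nodes with $4h$ ends. Independently for each leaf, give bit $1$ to a uniformly random set of $2h+\bar Z$ ends, and bit $0$ to the others. Each end is the entry of an independent program of level $k$ with that bit. All these programs share one exit.
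\end{description}

A former leaf has value $(\frac12+\frac{\bar Z}{4h})\Delta_k$. By backward induction, the value of a sum node of the tree in (a) depends only on its depth and on the partial sum of $Z$ that leads to it. If $\sigma=0$, the two successors of each such sum node have equal values, and the product nodes average $y$. If $\sigma=1$, the two successors of each product node in (a) have equal values, and the sum nodes average $e^y$. Let $Z_H$ be a sum of $H$ independent uniform signs, and let $X$ be $Z_H/h$ clipped to $[-1,1]$. Since $X$ is symmetric, the block has value $\sigma g_k$, where
$$
g_k=\log\E\,e^{\Delta_kX/4}=\log\E\cosh(\Delta_kX/4).
$$
We have $\E(Z_H/h)^2=1$, $\E(Z_H/h)^4\le3$, and $\min\{t,1\}\ge\frac23t-\frac19t^2$ for $t\ge0$. Thus $\E X^2\ge1/3$, and
$$
\frac{\Delta^2}{100}\le\log\Big(1+\frac{\Delta_k^2}{96}\Big)\le g_k\le\frac{\Delta_k^2}{32}\le\Delta .
$$

A program of level $k+1$ with bit $\sigma$ consists of $R_k=\lceil\Delta/g_k\rceil\le101/\Delta$ independent blocks with bit $\sigma$, joined in series. Its value is $\sigma\Delta_{k+1}$, where $\Delta_{k+1}=R_kg_k\in[\Delta,2\Delta]$. The programs of level $k$ in its blocks are called its \emph{children}.

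The lengths satisfy $L_0=1$ and $L_{k+1}\le R_k(3H+L_k)$. The blocks that follow a given block add at most $2\Delta$ to the values in it. Induction on the level $\ell$ therefore gives
\begin{equation}\label{size}
L_\ell\le3Q^6(202/\Delta)^\ell,\qquad 0\le y_i\le2(\ell+1)\Delta\quad\text{for all nodes }i .
\end{equation}
The graph of a program is not random. The only random weights are those of its subprograms of level $0$.

\begin{proposition}\label{hard}
Consider a random program of level $\ell$ whose bit $\sigma$ is uniform. An algorithm that inspects bits of subprograms of level $0$ and finds $\sigma$ with probability at least $2/3$ inspects at least $\frac13(Q/9)^\ell$ bits in expectation.
\end{proposition}
\begin{proof}
Let $\mu_\sigma$ be the law of the bits of the children of a program with bit $\sigma$. Let $E$ be an event that prescribes the bits of at most $Q$ given children. We first show that
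\begin{equation}\label{ratio}
e^{-4/Q}\le\mu_1(E)/\mu_0(E)\le e^{4/Q}.
\end{equation}
Consider the paths leading to these children in the trees of step (a). Call a sum node $w$ on them \emph{plain} if all the paths through $w$ continue with the same pair $(\phi,\psi)$. Each path contains fewer than $Q$ sum nodes that are not plain. At every plain node, replace $\xi_w$ by $\xi_w\phi\psi$. This preserves the law of the signs. At each leaf concerned, the number $Z$ for $\sigma=1$ and the new signs differs by at most $2Q$ from the number $Z$ for $\sigma=0$ and the old signs.

Given the signs, the probability of $E$ is a product of at most $Q$ factors of the form $(2h\pm\bar Z-a)/(4h-a')$. Here the choice of $\pm$ and the integers $0\le a,a'<Q$ depend only on $E$. Each numerator is at least $h-Q\ge h/2$ and changes by at most $2Q$. So the two products differ by a factor of at most $(1+4Q/h)^Q\le e^{4/Q}$. Averaging over the signs proves (\ref{ratio}).

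Suppose now that the bits of fewer than $Q$ children are known. Let $p_\sigma$ be the conditional probability under $\mu_\sigma$ that a further child has bit $1$. By (\ref{ratio}), $|p_1-p_0|\le8/Q$.

Take an algorithm that inspects $N$ distinct bits of level $k$ in expectation. We simulate it using only bits of level $k+1$. When it asks for a new bit, draw $\zeta$ uniformly from $[0,1]$ and answer $1$ exactly when $\zeta<p_{\sigma'}$. Here $\sigma'$ is the bit of the parent, and $p_{\sigma'}$ is the conditional probability given the earlier answers for the children of this parent. The answers have the correct joint law, because the children of different parents are independent given the bits of the parents.

For the first $Q$ requests below a parent, we inspect $\sigma'$ only if $\zeta$ lies between $p_0$ and $p_1$. This causes at most $8N/Q$ inspections in expectation. A parent that receives more than $Q$ requests is inspected as well, and there are at most $N/Q$ such parents in expectation. So the simulation inspects at most $9N/Q$ bits in expectation and has the same probability of success.

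Starting from $N$ inspections at level $0$ and repeating this $\ell$ times, we obtain an algorithm that has access only to $\sigma$ and inspects it with probability $t\le N(9/Q)^\ell$. It succeeds with probability at most $t+(1-t)/2$. Hence $t\ge1/3$.
\end{proof}

It remains to convert programs into instances of the three problems.

\begin{theorem}\label{lower}
Let $m=3$. The following bounds hold for the worst-case number of rows read by any randomized algorithm that works in every dimension $n$. They hold even if all entries of the tensor are required to be positive.
\begin{description}
\item[(i)] For large $K$, problem {\rm(P1)} with $\eps=K^{-1/2}$ requires $K^{\Omega(\log K)}$ rows.
\item[(ii)] For small $\eps$, finding an $\eps$-estimate of $\rho$ for tensors with $\kappa\le2$ requires
$$\exp\big(\Omega(\log^2(1/\eps)/\log\log(1/\eps))\big)$$
rows.
\item[(iii)] For large $K$, problems {\rm(P2)} and {\rm(P3)} require $K^{\Omega(\log K)}$ rows, even for symmetric tensors, $\eps=1/10$ and $b=\one$.
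\end{description}
\end{theorem}
\begin{proof}
(i) and (ii). Take a program of level $\ell$ and length $L=L_\ell$, and identify its exit with its entry. Then (\ref{nodes}) defines a tensor, each row of which depends on at most one bit of level $0$. Let $d_i$ be the distance from $i$ to the exit in the program. The vector given by
$$
\log\bar z_i=y_i-d_i\sigma\Delta_\ell/L
$$
has the same value at the entry and the exit, and $\Phi(\bar z)=e^{\sigma\Delta_\ell/L}\bar z$. By (\ref{size}),
$$
\log\rho=\sigma\Delta_\ell/L,\qquad \log\kappa\le2(\ell+2)\Delta .
$$

Back substitution from the exit shows that every nonnegative solution of $\Phi(z)=\rho z$ is a multiple of $\bar z$. Add the same positive constant to all entries of the tensor. As this constant tends to zero, the spectral radius converges to $\rho$ by (\ref{CW}), and the normalized eigenvector of Theorem \ref{PF} converges to the unperturbed one by compactness. So the entries can be made positive with an arbitrarily small change of $\rho$ and $\kappa$.

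An $\eps$-estimate of $\rho$ with $\eps\le\Delta/(3L)$ determines $\sigma$. By Proposition \ref{hard}, it requires $\frac13(Q/9)^\ell$ rows. For (i), take $\Delta=1$ and $Q=2^\ell$. Then $\kappa$ and $3L/\Delta$ are $e^{O(\ell)}$, so both are at most $\sqrt K$ for some $\ell=\Omega(\log K)$. The number of rows is $e^{\Omega(\ell^2)}$. For (ii), take $\Delta=1/(4\ell+8)$ and $Q=2^{\lceil\ell\log_2\ell\rceil}$. Then $\kappa<2$ and $3L/\Delta=e^{O(\ell\log\ell)}$, so we may take $\ell=\Omega(\log(1/\eps)/\log\log(1/\eps))$. The number of rows is $e^{\Omega(\ell^2\log\ell)}$.

(iii) Take again $\Delta=1$ and $Q=2^\ell$, so that all weights lie in $[-1,1]$. Let $D$ be a large integer. Unfold the program into a tree, starting from one copy of the entry. Each copy $u$ of a node $i$ with successors $j,k$ receives $D$ pairs $(u',u'')$ of new vertices, where $u'$ is a copy of $j$ and $u''$ is a copy of $k$. The leaves, which are the copies of the exit, form a set $\mathcal U$. Define a symmetric tensor $\A$ on the $n$ vertices of this tree as follows.
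\begin{itemize}
\item If $i$ is a sum node, put $e^{c_i}/(2D)$ at all permutations of $(u,u',u')$ and $(u,u'',u'')$, for each of the $D$ pairs.
\item If $i$ is a product node, put $e^{c_i}/(2D)$ at all permutations of $(u,u',u'')$, for each pair.
\item Put $|\mathcal U|^{-2}$ at all triples of leaves. Finally, add $1/(Dn^2)$ to every entry.
\end{itemize}
A row depends only on the weights at its vertex and at the parent of that vertex, hence on at most two bits of level $0$.

Write $\A=\A_0+\mathcal E$. In the row of an inner vertex $u$, the tensor $\A_0$ contains the entries created by the pairs below $u$. In the row of a leaf, it contains the entries $|\mathcal U|^{-2}$. Then $\mathcal E\ge0$ has row sums at most $(e+1)/D\le4/D$. Let $\Phi_0$ be the map of $\A_0$. At an inner vertex it is the average of (\ref{nodes}) over the $D$ pairs. Thus the vector with $z^0_u=e^{y_i}$, for $u$ a copy of $i$, satisfies $\Phi_0(z^0)=z^0$. By (\ref{size}), $\one\le z^0\le\kappa_0\one$ with $\kappa_0=e^{2\ell+2}$.

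We let $D\to\infty$ with the program fixed. By (\ref{CW}), $1\le\rho\le1+4\kappa_0/D$. Let $\bar z=\bar x^{[2]}$ come from the positive eigenvector of $\A$, scaled so that its largest component is $1$. Then $\|\bar z-\Phi_0(\bar z)\|_\infty\to0$. The vector $\Phi_0(\bar z)$ has the same value $t\le1$ at all leaves. The expressions (\ref{nodes}) are uniformly continuous on bounded sets, and averaging them preserves their modulus of continuity. Induction over the $L$ layers therefore gives $\|\bar z-tz^0\|_\infty\to0$. In particular $t\ge1/\kappa_0-o(1)$. For the root $o$ and any leaf $u$, we conclude that
\begin{equation}\label{limit}
\log(\bar z_o/\bar z_u)=\sigma\Delta_\ell+o(1),\qquad \kappa\le\kappa_0+o(1).
\end{equation}

Next we bound $\tau$. A step of $\bar P$ uses an entry of $\mathcal E$ with probability $o(1)$, uniformly in the vertex. Any other step moves one layer down or, from a leaf, moves to a leaf drawn from a fixed distribution $\nu$. The chain $\bar W$ makes a step of $\bar P$ with probability $2/3$. By Markov's inequality, it makes at least $L+1$ such steps in time $10(L+1)$ with probability at least $0.85$. Hence every row of $\bar W^{10(L+1)}$ is within $0.15+o(1)$ of $\nu$ in total variation. So $\tau\le10(L+1)$ for large $D$. There are finitely many programs of level $\ell$, and we fix one $D$ that is large enough for all of them.

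Thus $\kappa\tau=e^{O(\ell)}$. By (\ref{limit}) and $\Delta_\ell\ge1$, a $\frac1{10}$-estimate of $\bar x_o/\bar x_u$ determines $\sigma$. Proposition \ref{hard}, with $\ell=\Omega(\log K)$, gives the bound for (P2).

For (P3), let $\beta_0=c(2\kappa_0)^{-3}(10L+10)^{-2}$ with a small absolute constant $c$. Consider the symmetric tensor $(1-\beta_0)\A$ and $b=\one$. For large $D$, its spectral radius is $1-\beta$ with $\beta_0/2\le\beta\le\beta_0$. By Proposition \ref{res} and (\ref{limit}), the solution $z=x^{[2]}$ is bounded by $e^{O(\ell)}$, and
$$
|\log(z_o/z_u)-\sigma\Delta_\ell|\le0.05 .
$$
From $\frac1{10}$-estimates of $x_o$ and $x_u$ we obtain $\log(z_o/z_u)$ within $0.4$, and hence $\sigma$. A constant number of repetitions makes both estimates correct with probability at least $2/3$. Proposition \ref{hard} applies once more.
\end{proof}

\section{Conclusions}\label{sec:conc}

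We have shown that the spectral radius of a nonnegative tensor can be estimated from a number of row samples that depends only on the order, the accuracy and a bound on the principal ratio. Similar bounds hold for ratios of components of the positive eigenvector, given also a bound on the mixing time, and for components of bounded solutions of M-tensor equations. For third order tensors, the dependence $K^{\Theta(\log K)}$ is optimal up to the constant in the exponent.

The results concern complexity. The constants in Algorithm \ref{alg2} are large, we have not tested it numerically, and the hard instances have very large dimension. Our lower bound for the spectral radius itself uses nonsymmetric tensors. Whether (P1) can be solved with $K^{O(1)}$ samples for symmetric tensors remains open.

\end{document}
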